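# Exact Doubly-Robust Sampling with Unknown Nuisance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under conditional distributional parallel trends and overlap, I ask when panel data can be turned into exactly i.i.d. draws of the untreated change in outcomes among the treated. A sampler may read a random number of observations, but the law of its output must contain no error. I first take regular parametric models for the propensity odds and the outcome density, both equicontinuous in the covariates on the log scale. If either is correct, with unknown parameters, an exact sampler exists that asymptotically reads at most $1+\epsilon$ times as many observations as exact one-to-one matching. I then take known Hölder balls of orders $\alpha$ and $\beta$ in $d$ covariates, with strict overlap and densities bounded above and below. If the outcome density is Lipschitz in the outcome, in the Hölder norm, then $m$ exact draws can be made from $O(m)$ observations, with probability tending to one, if and only if $\alpha+\beta>d/2$. Without the Lipschitz restriction, double robustness disappears. The condition becomes $\alpha>d$ whatever $\beta$ is, and below it $m^{d/\alpha+o(1)}$ observations are necessary and sufficient. Adding copula stability and continuous outcomes gives finite-sample confidence bands for quantile treatment effects on the treated.

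## 1 Introduction

In the panel design of Callaway and Li (2019), the quantile treatment effect on the treated (QTT) depends on the control group through one object. This is the distribution $F$ of the change in untreated outcomes among the treated. Miller (2022) estimates its cdf by a doubly-robust formula, inverts the estimate, and imputes counterfactual outcomes. The estimate need not be a distribution, and inference is asymptotic. He also notes that taking sample quantiles of a doubly-robust pseudo-outcome, as Caracciolo and Furno (2017) propose, generally misses the target.

That proposal aims at something stronger than a doubly-robust estimator, namely a doubly-robust *sample*. Suppose the data could be converted into i.i.d. draws from $F$ whenever either working model is correct. Every procedure that is valid for a random sample would then be doubly robust, including procedures for parameters that have no influence function. The obstacle is that the nuisance functions are unknown, and plugging in estimates leaves an error in the law of the draws.

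I show that this error can be removed entirely, and I determine when removing it is costly. Let $c^*$ be the number of pairs per observation that exact one-to-one matching could form. The table gives the number of observations needed for $m$ exact draws, with probability tending to one.

| Model (Section 4 gives the conditions) | Observations needed |
|---|---|
| Either of two regular parametric models is correct | $(1+\epsilon)m/c^*$ suffice |
| Known Hölder balls, density Lipschitz in the outcome | $(1+\epsilon)m/c^*$ suffice if $\alpha+\beta>d/2$; otherwise $O(m)$ do not |
| Known Hölder balls, no continuity in the outcome | $(1+\epsilon)m/c^*$ suffice if $\alpha>d$; otherwise $m^{d/\alpha+o(1)}$, and $O(m)$ do not |

The threshold in the second row is the familiar one for root-$n$ estimation of a single counterfactual mean. Above it, one can reconstruct a whole counterfactual sample with no error in its law. The third row differs sharply from estimation theory. There the smoothness of the outcome model is worth nothing, because an exact sampler is forced to reproduce the covariate distribution of the treated.

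### 1.1 Literature Review

The closest work on sampling is Luedtke and Fukumizu (2025), who train counterfactual generative models with doubly-robust losses. Dance et al. (2026) and Guan, Balasubramanian, and Kasiviswanathan (2026) develop debiased flow-matching methods. These generators approximate the target law. Thams et al. (2023) use rejection sampling when the density ratio is known, and resamples of size $o(\sqrt n)$ when it is estimated. Rosenbaum (1984) obtains exact tests of a sharp null under a logit propensity score by conditioning on a sufficient statistic. I know of no published sampler that is exact and doubly robust with unknown nuisance functions.

My construction starts from coarsened exact matching (Iacus, King, and Porro 2012) and matching on two scores (Antonelli et al. 2018). The limitations of inexact matching are studied by Abadie and Imbens (2006), Sävje (2022), Guo and Rothenhäusler (2023), and Jin (2026). I remove the coarsening bias with an occasional randomized check, in the spirit of the squeeze method (Devroye 1986).

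The checks are Bernoulli factories. Lemma 1 combines the averaging argument of Nacu and Peres (2005) with Richardson extrapolation and the randomized telescoping of Rhee and Glynn (2015). Holtz, Nazarov, and Peres (2011) study the scalar case. Lemma 2 adapts the residual construction of Keane and O'Brien (1994).

Product biases from polynomial projections are familiar from Robins et al. (2008) and Newey and Robins (2018). The negative half of Theorem 2 uses the construction of Robins et al. (2009). The proof of Theorem 3 uses fine random perturbations, as in Robins and Ritov (1997), and moment matching, as in Wu and Yang (2016). Aronow and Lopatto (2026) give related lower bounds under rough designs.

### 1.2 Structure of the Paper

Section 2 gives the setting. Section 3 defines exact samplers and describes the construction. Section 4 states the main theorems, Section 5 applies them to the QTT, and Section 6 concludes. Appendix A develops the tools, and Appendix B proves the results in the main text.

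## 2 Assumptions and Setting

### 2.1 Setting

An observation is $W=(Y_t,Y_{t-1},Y_{t-2},X,D)$, with law $P$. Units with $D=1$ are treated in period $t$, and nobody is treated earlier. The potential outcomes are $Y_{1t}$ and $Y_{0t}$. Write $V=Y_t-Y_{t-1}$ and $\Delta Y_{0t}=Y_{0t}-Y_{t-1}$.

Let $p=P(D=1)$ and $p(x)=P(D=1\mid X=x)$. Let $\nu_j$ be the law of $X$ given $D=j$. Let $K(\cdot\mid x)$ be the law of $V$ given $X=x$ and $D=0$, with density $f(v\mid x)$ when one exists.

### 2.2 Identification Assumptions

**Assumption ID.1.** The observations are i.i.d., and $Y_t=DY_{1t}+(1-D)Y_{0t}$.

**Assumption ID.2.** $\Delta Y_{0t}\perp\!\!\!\perp D\mid X$.

**Assumption ID.3.** $p>0$, and $p(X)<1$ almost surely.

These are maintained throughout. The next assumption is needed only in Section 5.

**Assumption ID.4.** Given $D=1$, the pairs $(\Delta Y_{0t},Y_{t-1})$ and $(\Delta Y_{t-1},Y_{t-2})$ have continuous marginals and the same copula.

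Miller states copula stability conditionally on $X$. His identification formula uses unconditional distributions, so I use the unconditional version.

### 2.3 Identification

By ID.2 and ID.3, the law of $\Delta Y_{0t}$ given $D=1$ is
$$F=\int K(\cdot\mid x)\,\nu_1(dx).$$
Under ID.4, Sklar's theorem shows that $Y_{0t}$ has the same law among the treated as
$$\tilde Y=F^{-1}\big(F_{\Delta Y_{t-1}}(\Delta Y_{t-1})\big)+F_{Y_{t-1}}^{-1}\big(F_{Y_{t-2}}(Y_{t-2})\big),\tag{1}$$
where all cdfs condition on $D=1$ (Callaway and Li 2019). Then $QTT(\tau)=F^{-1}_{Y_t}(\tau)-F^{-1}_{\tilde Y}(\tau)$.

The sampling results also cover a cross section under unconfoundedness, with $V$ equal to the outcome itself.

## 3 Sampling

A *sampler* is a randomized rule that reads $W_1,W_2,\dots$, stops after $N_m$ observations, and returns $V_1^*,\dots,V_m^*$. It is **exact** on a class of laws if, under every law in the class, $N_m$ is almost surely finite and the outputs are i.i.d. with law $F$.

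The stopping time has to be random, since any fixed number of observations may contain no control. On a data set of size $n$, an exact sampler may therefore fail to finish. It still satisfies
$$P\big(N_m\le n,\ (V^*_1,\dots,V^*_m)\in A\big)\le F^{\otimes m}(A)\quad\text{for all }A\text{ and }n.\tag{2}$$

The benchmark for cost is
$$c^*=p\min\{1,\kappa\},\qquad \kappa=\operatorname{ess\,inf}\frac{1-p(X)}{p(X)}.$$
This is the largest constant such that
$$P(X\in S,\ D=j)\ge c^*\nu_1(S)\quad\text{for all }S\text{ and }j=0,1.\tag{3}$$
It is thus the yield of exact one-to-one matching that preserves the treated covariate distribution.

**Streams and queues.** Fix $\epsilon_0\in(0,1/4)$. Send each observation at random to stream 0 with probability $1-3\epsilon_0$, and to each of streams 1, 2 and 3 with probability $\epsilon_0$. Within a stream, observations may be sorted into queues by treatment status and covariate cell. Different queues are independent i.i.d. sequences.

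**Candidates.** Partition the covariate space into finitely many strata. To make one draw, take the next treated unit from stream 0 and the next control in its stratum from stream 0. This gives the first candidate. Any further candidates come from stream 1.

**Audits.** Suppose we want to accept a candidate with probability proportional to an unknown weight $R$. Suppose also that fresh observations from streams 1 and 2 yield a statistic $T$ with
$$E[T\mid\text{candidate}]=R-1,\qquad |T|\le\eta/2,\tag{4}$$
where $\eta\le1/2$. With probability $1-\eta$, accept the candidate outright. Otherwise *audit* it: compute $T$, and accept with probability $\frac12+(1-\eta/2)T/\eta$. The overall acceptance probability is exactly
$$1-\eta+\eta/2+(1-\eta/2)(R-1)=(1-\eta/2)R.$$
The first accepted candidate therefore has the candidate law reweighted by $R$. Small strata make $R$ close to one, so $\eta$ can be small and audits use few observations.

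Let $A$ be the number of decisions to audit before the first decision not to, so that $EA\le2\eta$. Each draw withdraws in advance everything needed for $A$ audits and $A$ further candidates, and discards what it does not use. Successive draws are then i.i.d., and the demand on the queues does not depend on outcomes.

## 4 Exactness and Asymptotic Properties

### 4.1 Parametric Nuisance Functions

Let $w_\theta(x)>0$ model the odds $p(x)/(1-p(x))$. Let $q_\theta(v\mid x)$ model the density of $K$ with respect to a fixed measure $dv$, and be positive on the outcome space. The vector $\theta$ stacks the parameters of both models and lies in a compact convex set $\Theta$. For functions that are three times continuously differentiable near $\Theta$, put
$$\|u\|_*=\sum_{|j|\le3}\sup_\Theta|\partial^ju|/j!.$$
This norm is submultiplicative.

**Assumption P.1.** The population parameter is $\theta(P)=g(E_P\zeta(W))$. Here $\zeta$ is a known map into the unit ball of a separable Hilbert space, and $g$ is a known $\Theta$-valued map with three bounded continuous derivatives.

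The propensity model is *correct* if the true odds are $w_{\theta(P)}$. The outcome model is *correct* if $K$ has density $q_{\theta(P)}$. Proposition 2 derives P.1 from smooth, well-identified estimating equations.

**Assumption P.2.** For every $h>0$ there is a finite partition into strata $s$, with points $x_s$, such that for all $x\in s$ and all $v$,
$$\left\|\frac{w_\theta(x)}{w_\theta(x_s)}-1\right\|_*\le h,\qquad\left\|\frac{q_\theta(v\mid x)}{q_\theta(v\mid x_s)}-1\right\|_*\le h.$$

This restricts only the working models. With bounded regressors it holds for a logit propensity score and a logistic or Student-$t$ regression. It fails for Gaussian regression on the whole line, but holds once $V$ is censored to a bounded interval.

**Theorem 1.** *Under P.1 and P.2, for every $\epsilon>0$ there is a sampler with the following properties.*

*(i) It is exact whenever at least one of the two working models is correct.*

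*(ii) Whether or not either is correct, $EN_m<\infty$. If $c^*>0$, then $P\{N_m>(1+\epsilon)m/c^*\}\to0$.*

The weight given to a control $(x,v)$ in stratum $s$ is
$$R(x,v)=w_\theta(x)\,\frac{E[q_\theta(v\mid X)\mid X\in s,D=1]}{E[w_\theta(X)q_\theta(v\mid X)\mid X\in s,D=0]},\qquad\theta=\theta(P).\tag{5}$$
It is a positive, multiplicative counterpart of the augmented weighting formula. The sampler accepts in proportion to (5) without ever learning $\theta(P)$ or either expectation.

When $\kappa\le1$, the constant in Theorem 1 cannot be improved, even with a known propensity score.

**Proposition 1.** *Fix the law of $(X,D)$, and take samplers that are exact for every $K$. If $c>p\kappa$, then $\liminf_mP(N_m>m/c)>0$ for some $K$.*

### 4.2 Nonparametric Nuisance Functions

Let $X\in[0,1]^d$. Write $\|u\|_\alpha$ for the Hölder norm. It is the largest of the sup norms of the derivatives up to order $l=\lceil\alpha\rceil-1$ and the $(\alpha-l)$-Hölder constants of those of order $l$. The constants $\alpha,\beta>0$ and $L\ge4$ are known.

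**Assumption NP.1.** $X$ has a density with values in $[1/L,L]$. Also $1/L\le p(x)\le1-1/L$ and $\|p(\cdot)\|_\alpha\le L$.

**Assumption NP.2.** $K(\cdot\mid x)$ has a density on $[0,1]$ with values in $[1/L,L]$, and $\|f(v\mid\cdot)\|_\beta\le L$ for all $v$.

**Assumption NP.3.** $\|f(v\mid\cdot)-f(v'\mid\cdot)\|_\beta\le L|v-v'|$ for all $v,v'$.

The covariate density need not be smooth. Suprema over $P$ refer to the class named in each statement.

**Theorem 2.** *Consider the class defined by NP.1–NP.3.*

*(i) If $\alpha+\beta>d/2$, then for every $\epsilon>0$ there are exact samplers with*
$$\sup_PP\{N_m>(1+\epsilon)m/c^*\}\to0.\tag{6}$$

*(ii) If $\alpha+\beta\le d/2$, then all exact samplers have $\liminf_m\sup_PP(N_m>Cm)>0$ for every $C$.*

**Theorem 3.** *Consider the class defined by NP.1 and NP.2, with any $\beta>0$.*

*(i) If $\alpha>d$, then for every $\epsilon>0$ there are exact samplers satisfying (6). If $\alpha\le d$, then for every $\rho>d/\alpha$ there are exact samplers with $\sup_PP(N_m>m^\rho)\to0$. These samplers need only NP.1.*

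*(ii) If $\alpha\le d$, then all exact samplers have $\liminf_m\sup_PP(N_m>Cm)>0$ for every $C$. The same holds with $Cm$ replaced by $m^\rho$, for every $\rho<d/\alpha$.*

*(iii) For every $\alpha$ and $m$, every exact sampler has $E_PN_m=\infty$ for some $P$ in the class.*

The classes in these two theorems differ only by NP.3. Dropping it does not affect estimation of the counterfactual cdf, for which NP.2 supplies smooth regression functions. For exact sampling, it removes all benefit from $\beta$ and doubles the threshold.

## 5 Inference

By (2), any level-$\delta$ test designed for a random sample from $F$ keeps its level when applied to the output, provided it does not reject when the sampler fails to finish. The same holds for confidence sets. No bootstrap is needed.

For the QTT, fix $m$ in advance and let $n_1$ be the number of treated units. Put
$$e=\sqrt{\log(12/\delta)/(2\min\{m,n_1\})}.$$
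Let $\hat F$ be the empirical cdf of the draws. The other hatted cdfs use the treated units. Empirical quantiles equal $-\infty$ at levels $\le0$ and $+\infty$ at levels $>1$. For each treated unit, define
$$Y_i^\pm=\hat F^{-1}\big(\hat F_{\Delta Y_{t-1}}(\Delta Y_{i,t-1})\pm2e\big)+\hat F^{-1}_{Y_{t-1}}\big(\hat F_{Y_{t-2}}(Y_{i,t-2})\pm2e\big).$$
Let $Q^\pm$ be the empirical quantile functions of the $Y_i^\pm$.

**Corollary 1.** *Assume ID.4 and use a sampler that is exact at $P$. Report the whole line if $N_m>n$ or $n_1=0$. Otherwise report*
$$\big[\hat F_{Y_t}^{-1}(\tau-e)-Q^+(\tau+e),\ \ \hat F_{Y_t}^{-1}(\tau+e)-Q^-(\tau-e)\big].$$
*For every $n$, this band covers $QTT(\tau)$ at all $\tau\in(0,1)$ with probability at least $1-\delta$.*

With the sampler of Theorem 1, the band is doubly robust in finite samples.

## 6 Conclusion

Double robustness can be a property of a sample, with no error in its law, even when the nuisance functions are unknown. For regular parametric models this costs essentially nothing relative to exact matching. For Hölder models it costs nothing above $\alpha+\beta=d/2$ when the density is Lipschitz in the outcome. Without continuity in the outcome, only the propensity score matters.

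These results describe what is statistically possible, and I have not tried to make the samplers fast. They require known regularity constants. The nonparametric ones may, with small probability, read a very large number of observations. For a single smooth parameter, one-to-one use of controls is generally less precise than efficient weighting. I have not determined the threshold for moduli of continuity weaker than NP.3.

# Appendices

## A High-Level Lemmas and Propositions for the Nuisance Functions

The constants $c$ and $C$ may change from line to line. I use three published inequalities.

- **DKW** (Massart 1990). An empirical cdf from $m$ draws satisfies $P(\|\hat F-F\|_\infty>e)\le2\exp(-2me^2)$.
- **Pinelis (1994).** A Hilbert-valued martingale that starts at zero and has increments bounded by $b$ satisfies $P(\|M_i\|\ge u)\le2\exp\{-u^2/(2ib^2)\}$.
- **Rosenthal (1970).** Independent centered variables satisfy $E|\sum\xi_i|^j\le C_j\{(\sum E\xi_i^2)^{j/2}+\sum E|\xi_i|^j\}$ for $j\ge2$.

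**Lemma 1.** *Fix an integer $k\ge3$. There are a constant $C_k$ and a random integer $M$, independent of the data and with finite moments of all orders below $k/2$, such that the following holds. Let $Z_1,Z_2,\dots$ be i.i.d. in the unit ball of a separable Hilbert space. Let $a$ be a $C^k$ function that, with its first $k$ derivatives, is bounded by $B$ on that ball. Then some statistic $\hat a(Z_1,\dots,Z_M)$, not depending on the law of $Z_1$, satisfies $E\hat a=a(EZ_1)$ and $|\hat a|\le C_kB$.*

*Proof.* Choose $c_0,\dots,c_k$ with $\sum_jc_j2^{-ij}=1\{i=0\}$ for $0\le i\le k$. This is a Vandermonde system. Write $\bar Z_i$ for the mean of the first $i$ terms, and set
$$T_l=\sum_jc_j\,a(\bar Z_{2^{l+j}}),\qquad T_{-1}=0.$$
Let $\Delta_l$ be the average of $T_l-T_{l-1}$ over all orderings of the first $n=2^{l+k}$ terms. I claim that
$$|\Delta_l|\le CB\,2^{-kl/2}.\tag{7}$$

This is clear for $l=0$. For $l\ge1$, fix the $n$ values, call their mean $z$, and order them at random. Expand $a$ about $z$ as a polynomial $b$ of degree $k-1$ plus a remainder bounded by $B\|\cdot-z\|^k$.

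Expand each multilinear term of $b(\bar Z_i)$ and group the index tuples by their pattern of ties. A term of degree $u$ with $u'$ distinct indices contributes a constant times $i(i-1)\cdots(i-u'+1)/i^u$. Hence $Eb(\bar Z_i)$ is a polynomial in $1/i$ of degree below $k$. The weights $c_j$ extract its constant term in both $T_l$ and $T_{l-1}$, so $b$ contributes nothing to $\Delta_l$.

For the remainder, note that $i(\bar Z_i-z)/(n-i)$ is a martingale with increments at most $4/n$ for $i\le n/2$. Pinelis's inequality gives $P(\|\bar Z_i-z\|\ge u)\le2e^{-iu^2/32}$, and so $E\|\bar Z_i-z\|^k\le Ci^{-k/2}$. Every size that is used is at least $2^{l-1}$. It is either at most $n/2$ or equal to $n$, in which case $\bar Z_n=z$. This proves (7).

By the law of large numbers, $\sum_lE\Delta_l=\lim_lET_l=a(EZ_1)$. Draw $l$ with probability $\pi_l\propto2^{-kl/2}$, and put $M=2^{l+k}$ and $\hat a=\Delta_l/\pi_l$. ∎

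Call a bounded function $a(P,u)$ *uniformly estimable* on a class if there are measurable, possibly randomized, estimators from $n$ observations with $\sup_{P,u}E_P|\hat a_n(u)-a(P,u)|\to0$.

**Lemma 2.** *If $a$ is uniformly estimable and $0<c\le a\le C$, then for any $u$ one can flip a coin with probability exactly $a(P,u)/(C+c)$, using almost surely finitely many observations.*

*Proof.* Clipping an accurate estimator gives a statistic $S_0\in[c,C]$ with $|a-ES_0|\le c/2$.

Suppose $S_0,\dots,S_{l-1}$ have been defined, and that $e_l=a-\sum_{i<l}ES_i$ satisfies $|e_l|\le c2^{-l}$. The function $e_l$ is uniformly estimable, because each $ES_i$ can be estimated by averaging independent copies. Clipping an accurate estimator of it gives $S_l$ with $|S_l|\le c2^{-l}$ and $|e_l-ES_l|\le c2^{-l-1}$.

Now draw $l\ge1$ with probability $2^{-l}$. The statistic $S_0+2^lS_l$ has mean $a$ and lies in $[0,C+c]$. Divide it by $C+c$ and flip a coin with that probability. ∎

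**Proposition 2.** *Let $\Theta_0\subset\mathbb R^j$ be a closed ball, and let $\Theta_1$ be a compact subset of its interior. Let $\mathbf m(W,\vartheta)\in\mathbb R^j$ be infinitely differentiable in $\vartheta$, with $\mathbf m$ and each derivative uniformly bounded. Suppose that for a known $c>0$, every $P$ in a class $\mathcal Q$ has a point $\vartheta(P)\in\Theta_1$ with*
$$E_P\mathbf m(W,\vartheta(P))=0,\qquad|E_P\mathbf m(W,\vartheta)|\ge c|\vartheta-\vartheta(P)|\ \text{ on }\Theta_0.$$
*Then there are $\zeta$ and $g$ as in P.1 with $g(E_P\zeta)=\vartheta(P)$ on $\mathcal Q$.*

One applies this to each working model, with $\mathcal Q$ the laws under which that model holds, and stacks the results. It covers the logit score when the regressors are bounded, their second-moment matrix is bounded below, and the coefficients lie in $\Theta_1$.

*Proof.* Take a Sobolev space on $\Theta_0$ of order high enough to embed in $C^4$. Let $\zeta(W)$ be $\mathbf m(W,\cdot)$, rescaled. The functions $E_P\zeta$ are bounded in the next Sobolev space, so their closure $\mathcal K$ is compact.

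Both displayed conditions pass to limits. Each element of $\mathcal K$ therefore has a unique zero, which is interior and has a nonsingular Jacobian. By the implicit function theorem and the lower bound, each element of $\mathcal K$ is the center of a ball on which the zero remains unique and is a $C^3$ function with bounded derivatives.

Cover $\mathcal K$ by finitely many of the concentric balls of half the radius. Take smooth bumps $\chi_i\in[0,1]$ that equal one on these and are supported inside the full balls. Put $\chi=1-\prod(1-\chi_i)$. Let $g$ be $\chi$ times the zero plus $1-\chi$ times the center of $\Theta_0$. ∎

**Supply and demand.** In both constructions below, each queue belongs to a cell $S$. By (3), a stream 0 queue receives on average at least $(1-3\epsilon_0)c^*\nu_1(S)n$ of the first $n$ observations, while $m$ draws take $m\nu_1(S)$ from it on average. For streams 1 and 2, mean supply is at least $\epsilon_0c^*\nu_1(S)n$, and mean demand will be at most $2\eta(3+EM)m\nu_1(S)$. I always set $\eta=\epsilon_0/\{4(3+EM)\}$. Then, in every queue,
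$$m\le(1-4\epsilon_0)c^*n\quad\Longrightarrow\quad\text{mean demand}\le(1-\epsilon_0)\times\text{mean supply}.\tag{8}$$

**Proposition 3.** *Assume NP.1, and fix $\beta>0$, $\epsilon_0$ and $\varsigma\in(0,1)$. For each integer $1/H$ there is a rule that uses only $(X,D)$ in streams 0–2 and returns i.i.d. controls. Their covariates have a law $\nu^*$ with the following properties, where $C$ does not depend on $P$ or $H$.*

*(a) $|\int u\,d(\nu^*-\nu_1)|\le CH^{\alpha+\beta}\|u\|_\beta$ for all $u$.*

*(b) $|d\nu^*/d\nu_1-1|\le CH^\alpha$.*

*(c) For fixed $H$, the function $(d\nu^*/d\nu_0)(x)$ is uniformly estimable.*

*(d) If $m\le(1-4\epsilon_0)c^*n$ and $H^{-d}\le n^{1-\varsigma}$, then $m$ draws are completed within $n$ observations with probability at least $1-C/n$.*

*Proof.* Split the cube into blocks of side $H$, and each block into strata of side $hH$. The integer $1/h$ is chosen below.

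Fix a block $B$ and rescale it to the unit cube. Let $\nu_j^B$ be $\nu_j$ conditioned on $B$, and let $r=d\nu_1^B/d\nu_0^B$. Let $\phi$ list the monomials of degree at most $\lceil\max(\alpha,\beta)\rceil$, including the constant.

A candidate is a pair with law $\Pi$: the covariate $X^1\sim\nu_1^B$ of a treated unit, and the covariate $X^0$ of a control from the same stratum. Stream 1 has a treated queue for each block and a control queue for each stratum. Stream 2 has a control queue for each block. The laws $\nu_0^B$, $\nu_1^B$ and that of $X^0$ have densities bounded above and below, uniformly in $h$ and $H$. Their Gram matrices for $\phi$ therefore have eigenvalues bounded below by a known constant.

*The weight.* Put $\xi^*(x^1,x^0)=r(x^0)/r(x^1)-1$. In a stratum $s$, the mean of $1/r(X^1)$ is $\nu_0^B(s)/\nu_1^B(s)$. Summing over strata gives
$$E_\Pi[(1+\xi^*)u(X^0)]=\int u\,d\nu_1^B\quad\text{for all bounded }u.\tag{9}$$
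Define
$$c_+=\Big(\int\phi\phi'd\nu_0^B\Big)^{-1}\int\phi\,d\nu_1^B,\qquad c_-=\Big(\int\phi\phi'd\nu_1^B\Big)^{-1}\int\phi\,d\nu_0^B.$$
Then $c_+'\phi$ and $c_-'\phi$ are least-squares projections of $r$ and $1/r$. These projections are bounded in sup norm and reproduce polynomials, so both errors are at most $CH^\alpha$. Hence
$$\xi(x^1,x^0)=c_-'\phi(x^1)\;c_+'\{\phi(x^0)-\phi(x^1)\}$$
satisfies $|\xi-\xi^*|\le CH^\alpha$. Let $G=E_\Pi\phi(X^0)\phi(X^0)'$, and set
$$R=1+\xi+\phi(x^0)'G^{-1}b,\qquad b=E_\Pi[\phi(X^1)-(1+\xi)\phi(X^0)].$$
By (9), $b=E_\Pi[(\xi^*-\xi)\phi(X^0)]$. Therefore
$$|R-1-\xi^*|\le CH^\alpha,\qquad E_\Pi[(R-1-\xi^*)\phi(X^0)]=0.\tag{10}$$
In particular, $E_\Pi R=1$.

*The audit.* The vector $\Delta=\{\phi(x^0)-\phi(x^1)\}/h$ is bounded uniformly in $h$. Take a fresh pair and a further control $\tilde X$ from $B$. Let $Z$ list the entries of $\phi\phi'$ at $X^1$, $X^0$ and $\tilde X$, together with those of $\phi(X^1)\otimes\Delta\otimes\phi(X^0)$.

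For a given candidate, $(R-1)/h$ is a rational function of $EZ$ with uniformly bounded coefficients. Its denominators are the three Gram determinants. Replace each reciprocal determinant by a smooth bounded function that agrees with it above the known lower bound. After rescaling $Z$, Lemma 1 gives a statistic $T$ with mean $R-1$ and $|T|\le C_0h$, where $C_0$ does not depend on $h$ or $H$.

Choose the constants in this order: $j=\lceil4/\varsigma\rceil$, then $k=2j+1$, then $\eta$ as above, and finally $h\le\eta/(2C_0)$. Now (4) holds. The rule returns the control in the first accepted pair.

*Properties.* On $B$, the output integrates $u$ to $E_\Pi[Ru(X^0)]$. Subtract (9). By (10), $u$ may be replaced by its Taylor remainder, which is at most $CH^\beta\|u\|_\beta$. This gives (a).

Part (b) follows from (9), (10) and $1+\xi^*\ge c$.

For $x$ in stratum $s$,
$$\frac{d\nu^*}{d\nu_0}(x)=\frac{\nu_1(s)}{\nu_0(s)}\,E[R(X^1,x)\mid X^1\in s].$$
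This is a uniformly Lipschitz function of finitely many means of bounded variables, which gives (c).

For (d), each audit and its further candidate use $1+M$ pairs and $M$ additional controls, so (8) applies. Under NP.1, $c^*\ge L^{-2}$, and every cell has $\nu_1(S)\ge cH^d$. The demand of one draw on a queue vanishes unless the first treated unit lies in a block that meets $S$. Its second and $j$-th moments are therefore at most $C\nu_1(S)$.

Apply Rosenthal's inequality to demand and to supply. A given queue runs short with probability at most $C(nH^d)^{-j/2}\le Cn^{-2}$. There are at most $Cn$ queues. ∎

## B Proofs of Theorems and Propositions in Main Text

**Proof of Theorem 1.** Use Lemma 1 with $k=3$, so that $EM<\infty$. Take the partition in P.2, with $h\le1/6$ to be chosen. Stream 1 is sorted by stratum and treatment status, and stream 2 is unsorted. Candidates are controls from the stratum $s$ of the first treated unit. Write $E_1$ and $E_0$ for expectations over treated and control covariates in $s$.

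*The audit.* For a candidate $(x,v)$, define the following functions of $\theta$:
$$\omega(x')=\frac{w_\theta(x')}{w_\theta(x_s)},\qquad u(x')=\frac{q_\theta(v\mid x')}{q_\theta(v\mid x_s)}.$$
Draw $J\ge1$ with $P(J=j)=2^{-j}$. From $s$, take one fresh treated covariate $X^1$ and $J$ fresh control covariates $X^0_l$. Set
$$\hat R(\theta)=\omega(x)u(X^1)\Big\{1+2^J\prod_{l=1}^J\big(1-\omega(X_l^0)u(X_l^0)\big)\Big\}.$$
By P.2, each factor in the product has norm at most $3h$. Hence
$$\|\hat R-1\|_*\le(1+h)^2(1+6h)-1\le11h.$$
The term in braces has mean $\sum_{j\ge0}(1-E_0\omega u)^j=1/E_0\omega u$. Thus $E\hat R(\theta(P))$ equals (5).

Given these variables, apply Lemma 1 to $z\mapsto\hat R(g(z))-1$, using $Z=\zeta(W)$ from stream 2. By the chain rule, the result is a statistic $T$ with $|T|\le C_0h$, where $C_0$ depends only on $g$ and $\Theta$. Its mean given the candidate is $R-1$. Choosing $h\le\eta/(2C_0)$ gives (4).

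*Exactness.* Write $w=w_{\theta(P)}$ and $q=q_{\theta(P)}$. The accepted outcome has law proportional to
$$\frac{E_1q(v\mid X)}{E_0[w(X)q(v\mid X)]}\;E_0[w(X)K(dv\mid X)].$$
If the propensity model is correct, then $E_0[w(X)\,\cdot\,]=E_0w\cdot E_1[\,\cdot\,]$, and the display equals $E_1K(dv\mid X)$. If the outcome model is correct, the denominator cancels, and the display equals $E_1q(v\mid X)\,dv=E_1K(dv\mid X)$. The stratum is drawn from $\nu_1$, so in either case the output has law $F$.

*Cost.* Each audit and its further candidate use one treated unit, three controls on average, and $M$ unsorted observations. So (8) applies. There are finitely many queues, and the law of large numbers gives the limit in (ii) once $\epsilon_0$ is small.

Finally, total demand is bounded by an integrable variable that is independent of the data. By ID.3, every queue that is used has a positive arrival rate. Hence $EN_m<\infty$. ∎

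**Proof of Proposition 1.** Let $S=\{x:(1-p(x))/p(x)<c/p\}$. This set has positive probability, and $P(X\in S,D=0)<c\,\nu_1(S)$. Put $n=\lfloor m/c\rfloor$, and fix two outcome values $v_0$ and $v_1$.

Under $K_0$, every control has $V=v_0$. Under $K_1$, controls in $S$ independently have $V=v_1$ with probability $1/n$. The first $n$ observations can be coupled to agree with probability tending to $e^{-P(X\in S,D=0)}$.

Under $K_0$, an exact sampler never returns $v_1$. Under $K_1$, it avoids $v_1$ with probability tending to $e^{-c\nu_1(S)}$. Therefore
$$\liminf_mP_{K_0}(N_m>n)\ge e^{-P(X\in S,D=0)}-e^{-c\nu_1(S)}>0.\qquad∎$$

**Proof of Theorem 2(i).** Choose $\gamma$ with $1/\{2(\alpha+\beta)\}<\gamma<1/d$. Run the rule of Proposition 3 with $1/H=\lceil m^\gamma\rceil$ and $\varsigma<1-\gamma d$. The outcomes of the selected controls are i.i.d. with density $f^*(v)=\int f(v\mid x)\,d\nu^*$ and cdf $F^*$. Let $\bar f$ be the density of $F$.

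Both densities are $L$-Lipschitz with values in $[1/L,L]$. Apply part (a) to $f(v\mid\cdot)$ and to $f(v\mid\cdot)-f(v'\mid\cdot)$. It follows that $u=\log(\bar f/f^*)$ has sup norm and Lipschitz constant at most a known number $\delta_m=CH^{\alpha+\beta}$.

Put $\lambda=\sqrt m\,\delta_m$, which tends to zero. For the finitely many $m$ with $\lambda>1$, decrease $H$ until $\lambda\le1$. Since $\int e^udF^*=1$, we have $\int u\,dF^*\ge-\delta_m^2$. For any $v=(v_1,\dots,v_m)$ with empirical cdf $F_v$, integration by parts now gives
$$\sum_iu(v_i)\ge-\lambda^2-\lambda\sqrt m\,\|F_v-F^*\|_\infty.\tag{11}$$

*Making the error one-sided.* Draw a batch $v$ of size $m$ from $F^*$. Draw $\lceil\epsilon_0m\rceil$ further values, with empirical cdf $F'$. By DKW, there is a constant $B=B(\epsilon_0)$ with $E\exp(\sqrt m\|F'-F^*\|_\infty)\le e^B$. Return the batch with probability
$$\exp\{-\lambda(B+2+\sqrt m\,\|F_v-F'\|_\infty)\}.$$
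Let $\pi(v)$ be the mean of this probability over $F'$. The triangle inequality, Jensen's inequality and (11) give
$$\pi(v)\le\exp\{-2\lambda-\lambda\sqrt m\|F_v-F^*\|_\infty\}\le e^{-\lambda}\prod_i\frac{\bar f(v_i)}{f^*(v_i)}.$$
The batch is refused with probability at most $\lambda(B+2+\sqrt m\,E\|F_v-F'\|_\infty)\le C\lambda$.

*Completing the law.* The missing density is
$$\Gamma(v)=\prod_i\bar f(v_i)-\pi(v)\prod_if^*(v_i).$$
It lies between $(1-e^{-\lambda})L^{-m}$ and $L^m$, and its integral is the probability of refusal.

For fixed $m$, the function $\Gamma$ is uniformly estimable. By part (d), any fixed number of draws from $F^*$ can be made with uniformly high probability from enough observations. Histograms of such draws estimate the Lipschitz density $f^*$. Histograms made with smaller and smaller $H$ estimate $\bar f$. Averages over fresh copies of $F'$ estimate $\pi(v)$.

After a refusal, propose uniform points of $[0,1]^m$. Accept each with probability proportional to $\Gamma$, using Lemma 2 on stream 3. This terminates almost surely and produces the density $\Gamma/\int\Gamma$. The overall output density is therefore exactly $\prod_i\bar f(v_i)$.

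Refusal has probability $O(\lambda)\to0$. Part (d), with $\epsilon_0$ small, now gives (6). ∎

**Notation for the lower bounds.** Fix a smooth $\psi\ne0$ with $|\psi|\le1$ and $\int\psi=0$, supported in the interior of the left half of the unit cube. For a $d$-th power $I$, split $[0,1]^d$ into $I$ cubes, and let $\psi_j$ be the rescaled copy of $\psi$ in cube $j$. Then
$$\Big\|\sum_j a_j\psi_j\Big\|_\alpha\le C\max_j|a_j|\,I^{\alpha/d}.$$
All laws below have $p=1/2$. The earlier outcomes, and $V$ for treated units, are independent noise with a fixed law.

**Proof of Theorem 2(ii).** Suppose that $\sup_PP(N_m>n)\to0$ along a subsequence, where $n=\lceil Cm\rceil$. Choose $I$ with $I/n\to\Lambda$, a large constant. Choose $\alpha'\ge\alpha$ and $\beta'\ge\beta$ with $\alpha'+\beta'=d/2$. Put $a=cI^{-\alpha'/d}$ and $b=cI^{-\beta'/d}$.

Let $\Psi=\sum\sigma_j\psi_j$, with independent random signs $\sigma_j$. Control covariates are uniform, treated covariates have density $1+a\Psi$, and
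$$f_\pm(v\mid x)=1\pm b(2v-1)\Psi(x).$$
These laws satisfy NP.1–NP.3 when $c$ is small. Whatever the signs, $F$ has density $1\pm ab(2v-1)\int\psi^2$.

Since $ab=c^2I^{-1/2}$, the central limit theorem shows that the probabilities of $\sum_i(2V_i^*-1)>0$ under the two hypotheses differ by at least $c'\Lambda^{-1/2}$ in the limit. Here $c'>0$ does not depend on $\Lambda$. The two mixtures for the first $n$ observations must then be at least this far apart in total variation.

Condition on the cube labels and treatment indicators, whose law does not depend on the hypothesis or the signs. Consider a cube with $n_1$ treated units and $n_0$ controls. Write its treated likelihood as $A_e+\sigma_jA_o$ and its control likelihood as $B_e\pm\sigma_jB_o$. The two mixtures have densities $A_eB_e\pm A_oB_o$. With $\mathcal H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$, we get
$$\mathcal H^2\le2\int\frac{A_o^2}{A_e}\int\frac{B_o^2}{B_e}\le8n_1n_0a^2b^2.$$
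The last step uses $\int A_o^2/A_e\le\mathcal H^2(A_e+A_o,A_e-A_o)\le2n_1a^2$, and likewise for $B$.

Squared Hellinger distance is subadditive over cubes, and the sum of $n_1n_0$ over cubes has mean at most $n^2/(4I)$. The total variation distance is therefore at most $\sqrt2\,c^2n/I\to\sqrt2\,c^2/\Lambda$. This is a contradiction for large $\Lambda$. ∎

**Proof of Theorem 3(i).** Choose $\gamma>1/\alpha$, with $\gamma<1/d$ if $\alpha>d$ and $\gamma<\rho/d$ otherwise. Apply Proposition 3 with $1/H=\lceil m^\gamma\rceil$. Put $\lambda=2CH^\alpha$, where $C$ is the constant in part (b). For small $m$, decrease $H$ until $\lambda\le1/2$.

By part (b), the measure $\nu_1-(1-\lambda)\nu^*$ has mass $\lambda$, and its density with respect to $\nu_0$ lies between $c\lambda$ and a constant. This density is uniformly estimable. Part (c) handles $d\nu^*/d\nu_0$. The ratio $d\nu_1/d\nu_0$ is a smooth function of $p$ and $p(x)$, and local averages of $D$ estimate $p(x)$ uniformly under NP.1.

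For each draw, use the rule of Proposition 3 with probability $1-\lambda$. Otherwise sample from the normalized residual measure, by rejection among the controls of stream 3, with coins from Lemma 2.

The selected covariates are i.i.d. with law $\nu_1$. No outcome has been consulted, so the selected outcomes are i.i.d. with law $F$. Stream 3 is used with probability at most $m\lambda\to0$. Part (d), with $\varsigma$ small, gives both cost bounds. ∎

The rest of Theorem 3 rests on the following rigidity property.

**Lemma 3.** *Let a sampler be exact on the class NP.1–NP.2. Let $P$ satisfy NP.1 with $f\equiv1$, the other outcomes being independent noise. Under $P$, the outputs are almost surely the outcomes of $m$ distinct controls among the first $N_m$ observations. The covariates $X_1^*,\dots,X_m^*$ of these controls are i.i.d. with law $\nu_1$.*

*Proof.* Fix polynomials $\varphi_1,\dots,\varphi_m$ with $\sum\|\varphi_i\|_\beta\le1/2$. Split $[0,1]$ into $J$ equal intervals. On each interval, let $\xi_i$ be a random sign times the function that is $1$ on the left half and $-1$ on the right half. All the signs are independent.

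Let $P_\xi$ be $P$ with outcome density
$$f_\xi(v\mid x)=1+\sum_i\xi_i(v)\varphi_i(x).$$
This satisfies NP.2. As $J\to\infty$, $\int\xi_i\xi_{i'}\to1\{i=i'\}$ in probability. Exactness therefore gives
$$E_\xi E_{P_\xi}\prod_i\xi_i(V_i^*)\longrightarrow\prod_i\int\varphi_i\,d\nu_1.\tag{12}$$

Fix $n$. The contribution of the event $\{N_m\le n\}$ to the left side is
$$E_P\Big[1\{N_m\le n\}\,E_\xi\Big\{\prod_i\xi_i(V_i^*)\prod_{l\le n,\,D_l=0}f_\xi(V_l\mid X_l)\Big\}\Big].$$
Under $P$, the control outcomes are almost surely distinct, and so are the outputs. For large $J$, any two different numbers among them lie in different intervals. The inner expectation then equals $\prod_i\varphi_i(X_i^*)$ if every output is one of these control outcomes, and equals zero otherwise. It is bounded by $(3/2)^n$, so dominated convergence applies.

The same argument gives $E_\xi P_\xi(N_m>n)\to P(N_m>n)$. Let $J\to\infty$ and then $n\to\infty$ in (12). With $\mathcal E$ the event that every output is a control outcome, we obtain
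$$E_P\Big[1_{\mathcal E}\prod_i\varphi_i(X_i^*)\Big]=\prod_i\int\varphi_i\,d\nu_1.$$
Constant $\varphi_i$ give $P(\mathcal E)=1$. General polynomials then identify the joint law. Almost surely, no output equals an outcome that has not yet been read. ∎

**Proof of Theorem 3(ii).** I show that for each integer $\ell\ge1$ there is a $c>0$ such that, for all $n\ge m$,
$$\sup_PP(N_m>n)\ge c\min\Big\{1,\ m\big[n(n/m)^{1/\ell}\big]^{-\alpha/d}\Big\}.\tag{13}$$
Both claims follow: take $n=\lceil Cm\rceil$ with $C\ge1$, or take $n=\lceil m^\rho\rceil$ with $\rho\ge1$ and $\ell$ large. Smaller $C$ and $\rho$ follow by monotonicity.

*The priors.* Let $g$ be uniform on $\ell+1$ equally spaced points from $1/2$ to $3/2$, so that $Eg=1$. The functions $1,g,\dots,g^\ell$ are linearly independent on this support. Hence there is a function $\chi$ with $|\chi|\le1$ and
$$E[g^i\chi(g)]=0\quad(1\le i\le\ell),\qquad c_\ell:=E\chi(g)>0.$$

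Take $f\equiv1$. In cube $j$, the control covariate density is $g_j$ on the left half and $2-g_j$ on the right half. The treated covariate density adds $a\sigma_j\psi_j$, where $\sigma_j=\pm1$ and
$$a=\min\{1/m,\ c_0I^{-\alpha/d}\}.$$
Every cube has mass $1/I$ in both groups. The propensity score equals $1/2$ off the supports of the $\psi_j$, and $g_j$ is constant on each support. So NP.1 holds for a small constant $c_0\le1/8$, and Lemma 3 applies to all these laws.

For $e\in\{-1,0,1\}^I$, let $\mathbb P_e$ be the mixture in which cubes are independent, $g_j$ is distributed as $g$, and $E[\sigma_j\mid g_j]=e_j\chi(g_j)$. For $x=(x_1,\dots,x_m)$, put $e_j(x)=-\operatorname{sign}\psi_j(x_i)$ if $x_i$ is the only point of $x$ in cube $j$. Put $e_j(x)=0$ otherwise.

*Comparing the likelihoods.* The mixture density of the first $n$ observations factors over cubes. On the event $\{N_m\le n,\ e(X^*)=e\}$, every cube with $e_j\ne0$ contains a control in its left half.

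Suppose such a cube holds at most $\ell$ observations. Its likelihood has the form $A(g_j)+\sigma_jB(g_j)$, where $B$ is a polynomial of degree at most $\ell$. That control contributes a factor $g_j$, so $B$ has no constant term. The cube therefore contributes the same factor under $\mathbb P_e$ as under $\mathbb P_0$.

In any cube with $i$ observations, the likelihood lies between $(1-2a)^i$ and $(1+2a)^i$ times its value at $a=0$. The ratio of the two mixture factors is thus at least $(1-4a)^i$.

Let $U$ count those of the first $n$ observations that lie in cubes holding more than $\ell$ of them. Then $EU\le n(n/I)^\ell$. On the event above, $d\mathbb P_e/d\mathbb P_0\ge1-4aU$. Summing over $e$ gives
$$\mathbb P_0(N_m\le n)-4an(n/I)^\ell\le\sum_e\mathbb P_e\{e(X^*)=e\}.\tag{14}$$

*Using exactness.* By Lemma 3, the right side of (14) equals
$$\int E_{e(x)}\Big[\prod_i\nu_1(x_i)\Big]dx,$$
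where $\nu_1$ now denotes the treated density. A cube that contains only the point $x_i$ contributes the factor $1-ac_\ell|\psi_j(x_i)|$. Cubes with several points use $e_j=0$, and their normalized factors integrate to one.

The integral therefore equals $E(1-ac_\ell\int|\psi|)^S$, where $S$ is the number of singly occupied cubes when $m$ points fall uniformly into $I$ cubes. If $I\ge2m$, then $ES\ge m/2$. Since $aS\le1$, the integral is at most $1-\frac14amc_\ell\int|\psi|$.

Let $I$ be the smallest $d$-th power above $\Lambda n(n/m)^{1/\ell}$, for a large constant $\Lambda$. Then $n(n/I)^\ell\le m/\Lambda^\ell$, and (14) gives $\mathbb P_0(N_m>n)\ge c\,am$. This is (13). ∎

**Proof of Theorem 3(iii).** Let $P$ have uniform covariates, $p(x)\equiv1/2$ and $f\equiv1$. Let $P_j$ change the treated covariate density to $1+a\psi_j$, with $a>0$ small enough for NP.1. Put $S_j=\{\psi_j<0\}$, and let $T_j$ count the treated units in cube $j$ among the first $N_m$ observations.

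The stopped likelihood ratio of $P_j$ to $P$ is at least $1-aT_j$. Applying Lemma 3 under both laws gives
$$|S_j|-a\int\psi_j^-=P_j(X_1^*\in S_j)\ge|S_j|-a\,E_P[T_j1\{X_1^*\in S_j\}].$$
Sum over $j$. For every $I$, the expected number of treated units that have been read and share a cube with $X_1^*$ is at least $\int\psi^->0$.

This number is at most $N_m$. It tends to zero almost surely as $I\to\infty$, because $X_1^*$ belongs to a control and differs from every treated covariate. If $E_PN_m$ were finite, dominated convergence would give a contradiction. ∎

**Proof of Corollary 1.** Extend the data to an infinite sequence, so that the $m$ draws are always defined. Consider six empirical cdfs: that of the draws, and those of $\Delta Y_{t-1}$, $Y_{t-1}$, $Y_{t-2}$, $Y_t$ and $\tilde Y$ among the treated. Apply DKW to each, conditioning on the treatment indicators for the last five. With probability at least $1-\delta$, all six are uniformly within $e$ of their targets. No independence between them is needed.

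If $\|\hat G-G\|_\infty\le e$, then $\hat G^{-1}(u-e)\le G^{-1}(u)\le\hat G^{-1}(u+e)$. Applying this to (1) gives $Y_i^-\le\tilde Y_i\le Y_i^+$ for every treated unit. Applying it again gives
$$Q^-(\tau-e)\le F_{\tilde Y}^{-1}(\tau)\le Q^+(\tau+e),$$
together with the corresponding bounds for $F_{Y_t}^{-1}(\tau)$. Subtracting yields the band. Reporting the whole line when the sampler has not finished can only increase coverage. ∎
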